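# A SHORT PROOF OF THE DISCREPANCY BOUND FOR META-LEARNED DOMAIN GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short, self-contained proof of the main theorem of *Discrepancy-Optimal Meta-Learning for Domain Generalization*. In every episode, the empirical target error differs from the empirical source error by at most the empirical $\mathcal Y$-discrepancy. Averaging this inequality leaves a single one-sided deviation, which we bound directly. The two lemmas of the original proof and all its within-domain estimates become unnecessary. The resulting bound is stronger: it has no $\mathcal O(1/\sqrt n)$ term, no $3\mathcal B\delta$ term and no sample-size conditions, and it holds with probability $1-\delta$ instead of $1-5\delta$. We also state two hypotheses that the original proof uses tacitly, and show that its conclusion is false if either is dropped.

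## 1 INTRODUCTION

In *domain generalization* (DG), a predictor is trained on several source domains and tested on a new one (Blanchard et al., 2011). Meta-learning approaches select the training algorithm on *episodes*, each of which pairs source samples with a held-out target sample (Li et al., 2018). The manuscript *Discrepancy-Optimal Meta-Learning for Domain Generalization* (Anonymous), called DOML below, gives a guarantee for this procedure. Its Theorem 1 says that the risk on a new domain differs from the empirical source error by at most the average empirical $\mathcal Y$-discrepancy, plus complexity terms.

The proof in DOML passes through the population discrepancy. One lemma bounds the risk by that quantity, and a second returns to its empirical version. Together they need five uniform convergence estimates over three function classes.

This detour can be avoided. The target sample is independent of the source samples, so its empirical error has exactly the mean that we want to bound. The discrepancy can therefore be applied to the samples themselves. The whole proof, including uniform convergence, takes about half a page (Appendix B.1). It uses only the inequalities of Jensen and Markov and the bound $\cosh u\le e^{u^2/2}$.

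## 2 RELATED WORK

**Domain Generalization.** The model of randomly drawn domains is that of Blanchard et al. (2011). For the $\mathcal Y$-discrepancy, see Mohri & Muñoz Medina (2012) and Zhang et al. (2012). Recent bounds such as that of Wang et al. (2026) concern predictors rather than meta-learned algorithms, and keep a within-domain term. The only earlier proof of the present theorem that we know is the one in DOML. Jia & Zhang (2024) study a bilevel method with the same two objectives as DOML; we have seen only the abstract of that article.

**Meta-learning.** Treating a whole task as one observation goes back to Baxter (2000) and Maurer (2005). Chen et al. (2020) and Al-Shedivat et al. (2021) showed, for stable meta-learners, that a held-out loss removes the within-task term. We borrow this idea. Section 4.2 explains why a bound on the held-out loss alone does not give the theorem.

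**Uniform Convergence.** Our probabilistic step is classical. The ghost sample is due to Vapnik & Chervonenkis (1971), and its combination with random signs and $\ell_1$ covers appears in Pollard (1984). Symmetrization inside a convex function is in van der Vaart & Wellner (1996, Section 2.3). Dupuis et al. (2024) and Portier (2026) apply it to exponential moments, as we do. Our contribution is the reduction of the DG theorem to one such calculation.

## 3 PRELIMINARIES

### 3.1 SET-UP

**Notations.** A domain is a distribution on $\mathcal X\times\mathcal Y$, and domains are drawn from a law $\mathscr P$. The loss $\ell$ takes values in $[0,\mathcal B]$. We write $\epsilon_{\mathbb T}(h)$ for the expected loss of $h\in\mathcal H$ on a domain $\mathbb T$, and $\hat\epsilon_{\hat{\mathbb T}}(h)$ for its average loss on a sample $\hat{\mathbb T}$.

An *episode* $Z=(\hat{\mathcal S},\hat{\mathbb T})$ is generated as follows. Draw $N\le N_m$ from a law $p$. Draw $N$ source domains and one target domain $\mathbb T$ independently from $\mathscr P$. Then draw $n$ independent examples from each. The source samples form $\hat{\mathcal S}$, and $\hat\epsilon_{\hat{\mathcal S}}$ is the average of their $N$ empirical errors.

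The *meta-sample* $\hat{\mathcal D}=(Z_1,\dots,Z_M)$ consists of independent episodes. DOML uses this independence when it applies its i.i.d. deviation bound to episodes (its Appendices B.1 and B.2). For a function $u$ of an episode, put $Pu=\mathbb E\,u(Z)$ and $P_Mu=\frac1M\sum_i u(Z_i)$. As usual, suprema are assumed measurable.

**Learning algorithm & Objective.** Fix a class $\mathcal A$ of algorithms. Each $A\in\mathcal A$ returns a feature extractor $A^f(\hat{\mathcal S})$ and a classifier $A^g(\hat{\mathcal S})\in\mathcal G$, and predicts with $A(\hat{\mathcal S})=A^g(\hat{\mathcal S})\circ A^f(\hat{\mathcal S})\in\mathcal H$. Its DG risk is

$$L(A)=\mathbb E_{\hat{\mathcal S}}\,\mathbb E_{\mathbb T\sim\mathscr P}\big[\epsilon_{\mathbb T}(A(\hat{\mathcal S}))\big].\tag{1}$$

Its source and target errors on an episode are

$$s_A(Z)=\hat\epsilon_{\hat{\mathcal S}}(A(\hat{\mathcal S})),\qquad t_A(Z)=\hat\epsilon_{\hat{\mathbb T}}(A(\hat{\mathcal S})).\tag{2}$$

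### 3.2 DOMAIN DISCREPANCY AND ENTROPY

**Definition 1. (Empirical $\mathcal Y$-discrepancy)** *The discrepancy of an episode in the feature space chosen by $A$ is*

$$d_A(Z)=\sup_{g\in\mathcal G}\Big|\hat\epsilon_{\hat{\mathbb T}}\big(g\circ A^f(\hat{\mathcal S})\big)-\hat\epsilon_{\hat{\mathcal S}}\big(g\circ A^f(\hat{\mathcal S})\big)\Big|.\tag{3}$$

**Definition 2. (Uniform Covering Numbers)** *For a class $\mathcal U$ of $[0,\mathcal B]$-valued functions, $\mathcal N(r,\mathcal U)$ is the least $k$ with the following property. For every finite list $z_1,\dots,z_m$, there are at most $k$ vectors $c\in[0,\mathcal B]^m$ such that each $u\in\mathcal U$ satisfies $\frac1m\sum_i|u(z_i)-c_i|\le r$ for one of them.*

We use the same two classes of episode functions as DOML:

$$\widetilde{\mathcal F}=\{s_A:A\in\mathcal A\},\qquad \mathcal R=\{d_A:A\in\mathcal A\}.$$

## 4 LEARNING GUARANTEES

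We first state the bound and recover the theorem of DOML. We then compare the proofs and discuss the hypotheses.

### 4.1 DISCREPANCY-BASED DG BOUNDS

Theorem 1 of DOML assumes $n\ge8\mathcal B^2/\varepsilon^2$ and $M\ge8\mathcal B^2/\min(\varepsilon',\varepsilon'')^2$. It asserts that, with probability at least $1-5\delta$, the meta-learned algorithm satisfies

$$|L(A)-P_Ms_A|\le P_Md_A+\mathcal E,\qquad \mathcal E=\Xi+\Pi+\Psi+3\mathcal B\delta.\tag{4}$$

Here $\Xi\ge0$ is an $\mathcal O(1/\sqrt n)$ entropy term for the loss class of $\mathcal H$. The other two terms are specified in its Appendix B.3. With the constants of its Proposition 1, they are

$$\Pi=\mathcal B\sqrt{\frac{128}{M}\ln\frac{8\,\mathcal N(\varepsilon'/8,\widetilde{\mathcal F})}{\delta}},\qquad \Psi=\mathcal B\sqrt{\frac{128}{M}\ln\frac{8\,\mathcal N(\varepsilon''/8,\mathcal R)}{\delta}}.\tag{5}$$

The radii $\varepsilon',\varepsilon''$ are not free. DOML obtains (5) by equating the tail bounds at levels $\varepsilon'$ and $\varepsilon''$ with $\delta$, which means $\varepsilon'=\Pi$ and $\varepsilon''=\Psi$. Monotonicity of covering numbers extends that argument to

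$$\varepsilon'\le\Pi,\qquad\varepsilon''\le\Psi.\tag{6}$$

This range includes the smallest permitted radii, $\mathcal B\sqrt{8/M}$. The printed statement omits the restriction, and (4)–(5) is false for unrestricted radii (Proposition 1). The following bound holds for all radii.

**Theorem 1. (DG Bound via Empirical Discrepancy)** *Let $n,M\ge1$, $\varepsilon',\varepsilon''>0$ and $0<\delta<1$. Put $K=2\,\mathcal N(\varepsilon'/8,\widetilde{\mathcal F})\,\mathcal N(\varepsilon''/8,\mathcal R)$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

$$|L(A)-P_Ms_A|\le P_Md_A+\frac{\varepsilon'+\varepsilon''}{4}+\mathcal B\sqrt{\frac{8\ln(K/\delta)}{M}}.\tag{7}$$

The proof is in Appendix B.1. The bound is uniform in $A$, so it applies to the output of any meta-learner with values in $\mathcal A$. DOML writes $\mathbf A(\hat{\mathcal D})$ for the feature part $A^f$ of that output.

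**Corollary 1. (The Theorem of DOML)** *Under (6), with probability at least $1-\delta$, every $A\in\mathcal A$ satisfies (4), even with $\mathcal E$ replaced by $(\Pi+\Psi)/2$. For (4) itself, the weaker condition $\varepsilon'+\varepsilon''\le3\mathcal E$ suffices.*

The proof is in Appendix B.2.

### 4.2 COMPARISON WITH RELATED BOUNDS

Table 1: The two proofs, and their conclusions under (6).

| | DOML | This note |
|---|---|---|
| Intermediate results | two propositions, two lemmas | the elementary inequality (8) |
| Uniform deviation estimates | five, two-sided | one, one-sided |
| Of these, within domains | three | none |
| Population discrepancy | needed | not used |
| Entropy of $\mathcal H$ | needed | not used |
| Error term | $\Xi+\Pi+\Psi+3\mathcal B\delta$ | $(\Pi+\Psi)/2$ |
| Failure probability | $5\delta$ | $\delta$ |

**Comparison with DOML.** The main saving comes from the reduction. Inserting a shorter proof of uniform convergence into DOML would leave its two lemmas and five estimates in place. Here they are replaced by the single line (9) and one estimate.

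**Comparison with held-out bounds.** One could apply uniform convergence to $\{t_A\}$ and then use $|t_A-s_A|\le d_A$. This would require the entropy of $\{t_A\}$, which can be arbitrarily large even when $\widetilde{\mathcal F}$ and $\mathcal R$ are singletons (see the note in Appendix B.3). We eliminate $t_A$ first, so only the two classes of DOML appear.

### 4.3 RANGE OF VALIDITY

The two results in this section are not used in the proof of Theorem 1 or Corollary 1. The first concerns the tacit hypotheses of DOML.

**Proposition 1. (Limits of the Bound)**

*(a) Let $0<r\le8\mathcal B$. There is a problem with finite $\mathcal H$ in which, for $M=n$, $\varepsilon''=r$ and any $\varepsilon'>0$, both covering numbers in (5) equal $1$, while almost surely some $A$ has*

$$P_Ms_A=P_Md_A=0,\qquad L(A)\ge r/32.$$

*The same is true with $\varepsilon'$ and $\varepsilon''$ exchanged.*

*(b) If $M\approx N_m2^{N_m-1}$ episodes are formed by reusing one pool of $N_m$ domains, then (4) can fail with probability greater than $5\delta$, even under (6).*

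The proof is in Appendix B.3. In (a), inequality (4) fails for small $\delta$ and large $n$, so each radius term in (7) is necessary up to a constant factor. By (b), $M$ must count independent episodes. It cannot be the number of splits of a fixed pool, as it is in the comparison with empirical risk minimization in Section 4.2 of DOML.

One may instead let the $\mathcal O(1/\sqrt M)$ terms of DOML hide constants that depend on the classes. Under the usual summable entropy condition, that reading is valid for all radii.

**Proposition 2. (Unrestricted Radii)** *Let $K_j=2\,\mathcal N(4^{-j}\mathcal B,\widetilde{\mathcal F})\,\mathcal N(4^{-j}\mathcal B,\mathcal R)$, and suppose that $J=\sum_{j\ge1}2^{-j}\sqrt{\ln K_j}$ is finite. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

$$|L(A)-P_Ms_A|\le P_Md_A+\mathcal B\,\frac{42J+\sqrt{160\ln(1/\delta)}}{\sqrt M}.$$

*The last term is at most $(1+2J)(\Pi+\Psi)$ for all $\varepsilon',\varepsilon''>0$.*

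The proof is in Appendix B.4.

## 5 CONCLUSION

The discrepancy bound for meta-learned DG follows from an inequality within each episode and one exponential moment across episodes. Concentration within domains plays no part. The sample size $n$ enters only through the episode functions and their covering numbers, and the rate is governed by the number of independent episodes.

## REFERENCES

Maruan Al-Shedivat, Liam Li, Eric Xing, and Ameet Talwalkar. On data efficiency of meta-learning. In *AISTATS*, 2021.

Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript under double-blind review.

Jonathan Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

Gilles Blanchard, Gyemin Lee, and Clayton Scott. Generalizing from several related classification tasks to a new unlabeled sample. In *NeurIPS*, 2011.

Jiaxin Chen, Xiao-Ming Wu, Yanke Li, Qimai Li, Li-Ming Zhan, and Fu-lai Chung. A closer look at the training strategy for modern meta-learning. In *NeurIPS*, 2020.

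Richard M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

Benjamin Dupuis, Paul Viallard, George Deligiannidis, and Umut Simsekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *arXiv:2404.17442*, 2024.

Chen Jia and Yue Zhang. Meta-learning the invariant representation for domain generalization. *Machine Learning*, 2024.

Da Li, Yongxin Yang, Yi-Zhe Song, and Timothy Hospedales. Learning to generalize: Meta-learning for domain generalization. In *AAAI*, 2018.

Andreas Maurer. Algorithmic stability and meta-learning. *Journal of Machine Learning Research*, 6:967–994, 2005.

Mehryar Mohri and Andrés Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *ALT*, 2012.

David Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

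François Portier. A uniform relative deviation inequality for VC-subgraph classes. *arXiv:2607.11719*, 2026.

Aad van der Vaart and Jon Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

Xi Wang, Liang Bai, Xian Yang, and Richard Yi Da Xu. Extending Rademacher complexity-based generalization theory to domain generalization. *arXiv:2611.25650*, 2026.

Chao Zhang, Lei Zhang, and Jieping Ye. Generalization bounds for domain adaptation. In *NeurIPS*, 2012.

## A TECHNICAL TOOLS

Let $\sigma$ be uniform on $\{-1,1\}^M$. For any finite nonempty $W\subset\mathbb R^M$ and $\lambda>0$,

$$\mathbb E_\sigma\max_{w\in W}e^{\lambda\langle\sigma,w\rangle}\le\sum_{w\in W}\prod_{i=1}^M\cosh(\lambda w_i)\le\sum_{w\in W}e^{\lambda^2\|w\|_2^2/2}.\tag{8}$$

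The first step bounds a maximum by a sum. The second is $\cosh u\le e^{u^2/2}$, which follows from $(2k)!\ge2^kk!$.

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF THEOREM 1

*Proof.* We may assume $K<\infty$. Put

$$\rho=\frac{\varepsilon'+\varepsilon''}{4},\qquad\Phi=\{d_A\pm s_A:A\in\mathcal A\},\qquad\Delta=\sup_{\phi\in\Phi}\,(P\phi-P_M\phi).$$

**Step 1: (Reduction)** Taking $g=A^g(\hat{\mathcal S})$ in (3) gives $|t_A-s_A|\le d_A$, that is, $\pm t_A\le d_A\pm s_A$. The target domain and its sample are independent of $\hat{\mathcal S}$, so $Pt_A=L(A)$. Hence, for every $A$ and both signs,

$$\pm\big(L(A)-P_Ms_A\big)-P_Md_A\le(P-P_M)(d_A\pm s_A)\le\Delta.\tag{9}$$

**Step 2: (Tail of $\Delta$)** Let $Z_1',\dots,Z_M'$ be an independent copy of the meta-sample, and let $\sigma$ be independent of both samples. Put

$$V=\big\{\big(\phi(Z_i')-\phi(Z_i)\big)_{i\le M}:\phi\in\Phi\big\}.$$

For $\lambda>0$,

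$$\mathbb E\,e^{\lambda M\Delta}\le\mathbb E\sup_{v\in V}e^{\lambda\sum_iv_i}=\mathbb E\,\mathbb E_\sigma\sup_{v\in V}e^{\lambda\langle\sigma,v\rangle}.\tag{10}$$

The inequality is Jensen's, since $P\phi=\mathbb E\,\phi(Z_i')$. The equality holds because swapping $Z_i$ with $Z_i'$ preserves the joint law and changes the sign of $v_i$.

Fix the $2M$ episodes, and cover $\widetilde{\mathcal F}$ and $\mathcal R$ on them at radii $\varepsilon'/8$ and $\varepsilon''/8$. In the definition of $V$, replace $s_A$ and $d_A$ by their covering vectors. This gives a set $W\subset[-2\mathcal B,2\mathcal B]^M$ with $|W|\le K$, and moves each $v$ by at most $2M(\varepsilon'+\varepsilon'')/8=M\rho$ in $\ell_1$ norm. By (8),

$$\mathbb E_\sigma\sup_{v\in V}e^{\lambda\langle\sigma,v\rangle}\le e^{\lambda M\rho}\,\mathbb E_\sigma\max_{w\in W}e^{\lambda\langle\sigma,w\rangle}\le K\,e^{\lambda M\rho+2\lambda^2\mathcal B^2M}.$$

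Insert this in (10). For $x>0$, Markov's inequality with $\lambda=x/(4\mathcal B^2)$ gives

$$\Pr\{\Delta>\rho+x\}\le K\,e^{-Mx^2/(8\mathcal B^2)}.$$

The right side equals $\delta$ at $x=\mathcal B\sqrt{8\ln(K/\delta)/M}$. Together with (9), this proves (7). □

### B.2 PROOF OF COROLLARY 1

*Proof.* The number $\ln(K/\delta)$ is at most the sum of the two logarithms in (5). So the last two terms of (7) sum to at most $(\varepsilon'+\varepsilon''+\Pi+\Psi)/4$. This is at most $(\Pi+\Psi)/2$ under (6), and at most $\mathcal E$ when $\varepsilon'+\varepsilon''\le3\mathcal E$. □

### B.3 PROOF OF PROPOSITION 1

*Proof.* **(a)** Let $b=r/8$, $\ell(y',y)=b|y'-y|$, $\mathcal X=\{0,1\}^2$ and $N=1$. There are two equally likely domains. In domain $j\in\{0,1\}$, the input is uniform on $\{j\}\times\{0,1\}$ and the label is $0$. Put $h_j(x)=\mathbb 1\{x_1\ne j\}$.

For each finite set $C$ of source samples, define an algorithm $A_C$. It returns $h_j$ if $\hat{\mathcal S}\notin C$ and all inputs in $\hat{\mathcal S}$ have first coordinate $j$. Otherwise it returns the zero function. Regard the output as the feature extractor, and let $\mathcal G$ contain only $u\mapsto\mathbb 1\{u>1/2\}$.

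Every $A_C$ predicts $0$ on its own source sample, so $\widetilde{\mathcal F}$ is a singleton. The functions in $\mathcal R$ take values in $[0,b]$, so $\mathcal N(r/8,\mathcal R)=1$.

Now let $C$ consist of the $M=n$ observed source samples. Then $P_Ms_{A_C}=P_Md_{A_C}=0$. A fresh source sample lies in $C$ with probability at most $n2^{-n-1}\le1/4$. Otherwise the output has loss $b$ on the other domain. Thus $L(A_C)\ge3b/8\ge r/32$.

To exchange the radii, use a constant feature extractor and let $\mathcal G$ consist of the two constant classifiers. Let $A_C$ return $0$ on $C$ and $1$ elsewhere. Then $\mathcal R$ is a singleton and $\mathcal N(r/8,\widetilde{\mathcal F})=1$. The same choice of $C$ makes both empirical terms zero and gives $L(A_C)\ge3b/4$.

**(b)** Take two equally likely domains, with constant labels $0$ and $1$, and let $\ell(y',y)=\mathcal B|y'-y|$. Let $\mathcal A$ contain one algorithm, which uses constant features and predicts $0$. Its risk is $\mathcal B/2$.

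With probability $2^{-N_m}$, every domain in the pool has label $0$, and both empirical terms vanish. Choose $\delta=2^{-N_m}/6$, $n=M$, and all radii equal to $\mathcal B\sqrt{8/M}$. Then (6) holds. Since $\ln(8/\delta)/M\to0$, we have $\mathcal E\to0$ as $N_m\to\infty$. For large $N_m$, inequality (4) therefore fails with probability at least $6\delta$. □

**Notes.** In the first construction of (a), one may instead take the identity as feature extractor and $\mathcal G=\{0,h_0,h_1\}$. Then both $\widetilde{\mathcal F}$ and $\mathcal R$ are singletons. Yet on $2^n$ episodes with distinct source samples from domain $0$ and targets from domain $1$, the functions $t_{A_C}$ realize every pattern in $\{0,b\}^{2^n}$. This justifies the claim in Section 4.2.

### B.4 PROOF OF PROPOSITION 2

*Proof.* We keep (9) and (10), and replace the single cover by the chaining argument of Dudley (1967). Rescale so that $\mathcal B=1$, and fix the $2M$ episodes.

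As in B.1, there are sets $W_j\subset[-2,2]^M$ with $|W_j|\le K_j$ that approximate $V$ within $4M4^{-j}$ in $\ell_1$ norm. Take $W_0=\{0\}$. Each $v\in V$ is the sum over $j\ge1$ of the differences between its approximants in $W_j$ and $W_{j-1}$. At level $j$ there are at most $K_j^2$ such differences $u$, and each satisfies

$$\|u\|_1\le20M4^{-j},\qquad\|u\|_2^2\le4\|u\|_1\le80M4^{-j}.$$

Let $Y_j$ be the maximum of $\langle\sigma,u\rangle$ over these differences. The series $\sum_jY_j$ converges uniformly and bounds $\sup_{v\in V}\langle\sigma,v\rangle$. By (8), $\mathbb E_\sigma e^{\nu Y_j}\le K_j^2e^{40\nu^2M4^{-j}}$ for all $\nu>0$.

Put $\nu_j=2^j\big(\lambda+\sqrt{(\ln K_j)/M}\big)$. Since $\sum_j\lambda/\nu_j\le1$, Hölder's inequality with exponents $\nu_j/\lambda$ gives

$$\frac1\lambda\ln\mathbb E_\sigma e^{\lambda\sum_jY_j}\le\sum_{j\ge1}\Big(\frac{2\ln K_j}{\nu_j}+40\nu_jM4^{-j}\Big)\le42J\sqrt M+40\lambda M.$$

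By (10) and Markov's inequality with $\lambda=x/80$,

$$\Pr\{\Delta>42J/\sqrt M+x\}\le e^{-Mx^2/160}.$$

Take $x=\sqrt{160\ln(1/\delta)/M}$ and apply (9). The final assertion follows from $\Pi+\Psi\ge\sqrt{512\ln(8/\delta)/M}$, which exceeds both $x$ and $21/\sqrt M$. □
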